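# The Memory Needed for Iterative Robust Principal Component Analysis When the State Is Visible

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative robust principal component analysis (PCA) tries to resist outliers while storing only a few vectors. We determine how far this is possible in two Gaussian models when the source of the outliers can read the algorithm's memory. Consider any one-pass algorithm, randomized or not, with $M\ge d$ bits of state. A computationally unbounded adversary sees the current state and replaces a fraction $\epsilon$ of the $d$-dimensional observations. For identity covariance, it can force an error of order $\epsilon\sqrt d/M^{1/4}$ in the mean. For covariance $I+uu^\top$ with $\|u\|^2\asymp\theta$, a fraction of order $\theta\sqrt M/d$ leaves the estimated principal direction no better aligned with $u$, up to a constant, than a single observation. Both bounds hold for every stream length $T$.

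A deterministic algorithm with hard-wired projections and unrestricted running time matches both bounds within a factor $O(L^2)$, where $L=\log(dT/\epsilon)$. This requires $dL^2\lesssim M\le d^2$, $\epsilon\lesssim L^{-2}$, $T\gtrsim dL^2/\epsilon^2$, and a mean norm or $\theta$ of at most $d$. Thus dimension-free robustness with a visible state needs quadratic memory, and the optimal mean error with nearly linear memory is $\epsilon d^{1/4}$ up to logarithms.

*Keywords:* Principal component analysis, iterative update, outliers, breakdown point, memory lower bounds, optimal transport.

## 1. Introduction

PCA summarizes data by the leading eigenvectors of their covariance, and kernel PCA (KPCA) does the same after a feature map. With $d$ features, a batch method stores about $d^2$ numbers. A Hebbian update for $l$ components stores about $ld$.

Both methods are sensitive to outliers. Huang and Yeh [1] sought robustness and small memory together. Their iterative robust KPCA multiplies each Hebbian step by a weight that decreases with the residual of the new datum. They point out that these weights rely on the current estimate, so outliers arriving at the wrong time can cause good data to be discounted. They propose starting from a small batch, and they leave the tuning of the weights open.

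This raises a question about every iterative method. Can a better weight, tuning rule or initial batch protect a small state from outliers that are adapted to that state? We show that none can, and we find the trade-off. With $M\ge d$ bits of visible state,

$$\text{error of the mean}\ \gtrsim\ \frac{\epsilon\sqrt d}{M^{1/4}},\qquad \text{breakdown point of the principal direction}\ \lesssim\ \frac{\theta\sqrt M}{d}.$$

The clean data are independent Gaussians, with identity covariance in the first bound and one spike of size about $\theta$ in the second. The algorithm may toss fresh coins after seeing each observation, and the stream may be arbitrarily long. For the principal direction, we also allow $n_0$ observations that are guaranteed to be clean. They enter the bound like $n_0d$ additional bits. Under the conditions of Theorem 4, both rates are attained up to logarithms.

Section 2 reviews earlier work. Section 3 gives the model, the lower bounds and the matching algorithm. Section 4 applies the results to existing methods, and Section 5 concludes. The proofs are in the appendix.

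## 2. Related Previous Work

### 2.1. Iterative Robust Estimation

The algorithm of [1] keeps a mean $\mu_t$ and directions $\Gamma_t$. It weights a kernel datum $h_t$ by $\dot\Psi(z)$, where $z$ measures the squared residual and $\Psi$ is a robust loss.

Stronger guarantees are known when observations are drawn independently from one fixed law within total variation $\epsilon$ of the clean law. Diakonikolas, Kane, Pensia and Pittas [2] estimate an identity-covariance sub-Gaussian mean with error $O(\epsilon\sqrt{\log(1/\epsilon)})$, using $d\,\mathrm{polylog}(d/\epsilon)$ bits. For sub-Gaussian PCA they capture a fraction $1-O(\epsilon\log(1/\epsilon))$ of the top eigenvalue, with memory $(d/\epsilon)\,\mathrm{polylog}(d/\epsilon)$ [3]. These are the closest results to ours. Our bounds show that such guarantees are impossible once the contaminating law may depend on the state.

Our algorithm uses matrix exponential weights [4] to score outliers, an idea of Dong, Hopkins and Li [5]. Filtering blocks of coordinates separately is also known [6]. We use random subspaces and treat them one after another, reusing the memory.

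### 2.2. Adversarial Streams and Memory Lower Bounds

An adversary who reads the state is called *white-box*. The model is due to Ajtai et al. [7] and is surveyed in [8]. Fresh coins remain useful in it, since random sampling is still reliable [9]. A lower bound for deterministic algorithms would therefore not settle our question.

The lower bounds of [7], and those of Price and Xun [10] for PCA, concern worst-case streams. Here all but a small fraction of the stream is i.i.d. Gaussian. Memory–sample trade-offs such as [11, 12] concern i.i.d. streams, on which our two problems need only nearly linear memory. We know of no earlier superlinear memory lower bound for either problem in our model.

We use Talagrand's transportation inequality [13]. We also use the observation of Derman and Strauch [14] that a Markov rule can reproduce the one-time marginals of a history-dependent rule. Concentration of measure has previously been used to build poisoning attacks [15], without memory constraints.

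## 3. Iterative Estimation with a Visible State and Its Breakdown

### 3.1. Formulation

An *$M$-bit recursion* has a state in a set of size at most $2^M$. The initial state may be random. On receiving $h_t\in\mathbb R^d$, it moves to

$$s_t\sim K_t(\cdot\mid s_{t-1},h_t),\qquad t=1,\dots,T,$$

where the $K_t$ are arbitrary Markov kernels. Its output is a possibly randomized function of $s_T$. Only the state carried between observations counts as memory.

The clean observations $x_t$ are i.i.d. with law $G$. An *$\epsilon$-adversary* knows $G$ and the recursion. At time $t$ it sees the past, the state $s_{t-1}$ and $x_t$, and then chooses $h_t$. It may choose $h_t\ne x_t$ at most $\epsilon T$ times. It sees neither future observations nor the coins of the coming update.

Throughout, $0<\epsilon\le1$ and $L=\log(dT/\epsilon)$. The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences, and we assume $d\ge C$. Matrix norms are operator norms unless marked otherwise.

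### 3.2. Lower Bounds

**Theorem 1 (Error of the mean).** *For every $T$ and every $M$-bit recursion with output $\hat\mu$, there are a law $G=N(\mu,I)$ with $\|\mu\|\le\sqrt d$ and an $\epsilon$-adversary such that, with probability at least $0.9$,*

$$\|\hat\mu-\mu\|\ \ge\ \frac{\epsilon\sqrt d}{C\,(M+d)^{1/4}}.$$

In the next theorem, the recursion may depend arbitrarily on a *trusted batch* of $n_0\ge0$ additional clean observations. The adversary sees this batch but cannot alter it, and the batch is not charged to the memory.

**Theorem 2 (Breakdown of the principal direction).** *Let $\theta>0$ and*

$$\epsilon\ \ge\ C\,\frac{\theta\sqrt{M+(n_0+1)d}}{d}.$$

*Consider any $T$ and any $M$-bit recursion whose output $\hat\Gamma$ has $l$ orthonormal columns. There are a law $G=N(0,I+uu^\top)$ with $\theta\le\|u\|^2\le2\theta$ and an $\epsilon$-adversary such that, with probability at least $0.9$,*

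$$\frac{\|\hat\Gamma^\top u\|^2}{\|u\|^2}\ \le\ C\,\frac{(l+n_0)(1+\theta)}{d}.$$

For comparison, one clean observation has squared cosine of order $(1+\theta)/d$ with $u$.

Both theorems follow from one statement about hiding a factor.

**Property 1.** *Let $m\ge2$, and let $a_1,\dots,a_m$ satisfy $\sum a_i=0$ and $\sum a_i^2=m$. Put*

$$G_u=\frac1m\sum_{i=1}^m N(a_iu,I),\qquad u\sim N\Big(0,\frac{I}{4m}\Big).$$

*For every $M$-bit recursion there are laws $Q_t(\cdot\mid s,u)$ such that the following hold when each $h_t$ is drawn from $Q_t(\cdot\mid s_{t-1},u)$.*

*(a) For every $t$, $\ \mathrm E\,d_{TV}\big(Q_t(\cdot\mid s_{t-1},u),G_u\big)\le(\sqrt M+\sqrt d)/m$.*

*(b) Any vector output $\hat u$ has $\|\hat u-u\|^2\ge d/(16m)$ with probability at least $1-e^{-d/16}$.*

*(c) Any output $\hat\Gamma$ with $l$ orthonormal columns has $\mathrm E\|\hat\Gamma^\top u\|^2\le Cl(m+d)/m^2$.*

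The proof first imagines a run in which the recursion is fed repeatedly from a fixed pool of $m$ noise vectors. Before each step, the pool is moved slightly to make it independent of the state. A small state makes a small move sufficient.

Afterwards, $u$ is defined as a noisy random combination of the pool, so the recursion cannot have learned it. Yet given $u$ and the state, each input has nearly the law $G_u$. The real adversary only has to reproduce these conditional laws.

Up to logarithms, inserting outliers is enough. Call an adversary *blind* if it decides whether to replace $x_t$ without seeing it.

**Theorem 3 (Inserted outliers).** *Theorem 1 holds with a blind adversary if its error bound is divided by $L$. The conclusion of Theorem 2 holds with a blind adversary if $n_0=0$, $\theta\le1/(4L^2)$ and $\epsilon\ge CL^2\theta\sqrt{M+d}/d$.*

### 3.3. A Matching Algorithm

With $M$ bits one can store a covariance matrix in about $\sqrt M$ dimensions. Algorithm 1 divides the stream into $B$ blocks and filters one projection of about that dimension in each block. It retains one short vector per block. Section 6.5 gives the parameters and the output rule.

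**Algorithm 1: Filtering one projection at a time**

For each block $j=1,\dots,B$, take a fixed $\Pi_j\in\mathbb R^{k\times d}$, set $\hat\mu_j=0$, and perform $R$ rounds of the following steps.

1. Set $A=0$, $\bar W=0$ and $y=0$.
2. For each of the next $N$ observations $h$:
   - Set $z=\Pi_jh-\hat\mu_j$ and $W=e^{\eta A}/\operatorname{tr}e^{\eta A}$. Add $W/N$ to $\bar W$.
   - If $z^\top Wz\le\tau$ and $\|z\|^2\le k\tau$, *accept* $z$ by adding $zz^\top$ to $A$ and $z/N$ to $y$.
3. When estimating the mean, add $y$ to $\hat\mu_j$. When estimating the direction, store a top eigenvector $\hat w_j$ of $\bar W$.

Output a vector whose projections agree with most of the stored results.

**Theorem 4 (Attainability).** *Let $CdL^2\le M\le d^2$, $\epsilon\le1/(CL^2)$ and $T\ge CdL^2/\epsilon^2$. Algorithm 1 gives deterministic $M$-bit recursions with the following guarantees. Each holds with probability at least $0.9$ against every $\epsilon$-adversary.*

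*(a) If $G=N(\mu,I)$ and $\|\mu\|\le d$, then*

$$\|\hat\mu-\mu\|\le CL^2\,\frac{\epsilon\sqrt d}{M^{1/4}}.$$

*(b) If $G=N(0,I+uu^\top)$ and $\theta\le\|u\|^2\le2\theta$ for a known $\theta\le d$, then the output $\hat\gamma$ satisfies*

$$\sin^2\angle(\hat\gamma,u)\le CL^2\,\epsilon\Big(1+\frac{d}{\theta\sqrt M}\Big).$$

In this range, Theorems 2 and 4 place the best breakdown point at $\min\{1,\theta\sqrt M/d\}$, within a factor $O(L^2)$.

## 4. Examples

**Example 1 (Iterative robust KPCA).** With the linear kernel and the coordinate basis, the kernel datum of [1] is the observation itself. At $b$ bits per number, the state has $M=(l+1)db$ bits. By Theorem 2, a fraction $C\theta\sqrt{(lb+n_0)/d}$ of outliers defeats every choice of $\Psi$, learning rate and tuning rule that fits in this memory. Suppose that $\epsilon$ and $\theta$ are fixed and $lb=o(d)$. Then even a perfectly clean initial batch must contain $\Omega(d)$ observations, which is as much storage as batch PCA needs.

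**Example 2 (Filters with nearly linear memory).** When its state is visible, the mean estimator of [2] can be driven to error $\epsilon d^{1/4}/\mathrm{polylog}(d/\epsilon)$. For fixed $\epsilon$ and $\theta$ and large $d$, the output of [3] can be made almost orthogonal to $u$.

**Example 3 (Deterministic algorithms).** The state of a deterministic recursion can be computed from the data. For such recursions, Theorems 1 and 2 therefore apply in the usual strong contamination model, where the adversary inspects the sample but has no access to the memory. In the other direction, Theorem 4 improves the $\epsilon\sqrt d$ bias of the coordinatewise median to $\epsilon d^{1/4}$, up to logarithms, with nearly linear memory and no randomness.

## 5. Conclusion

For Gaussian location and one-spike covariance, we have found the trade-off between visible memory and robustness up to logarithmic factors. The sensitivity to badly timed outliers noted in [1] reflects a limit on all one-pass methods with a small visible state. Longer streams and fresh coins do not remove it.

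The lower bounds do not cover secret memory or several passes, and our adversary is not computationally efficient. Whether cryptography helps against efficient adversaries remains open. So does a matching algorithm for arbitrary covariance.

## 6. Appendix: Proofs of Theorems 1–4

We write $\mathrm{KL}$ for relative entropy and $\mathcal W_p$ for Wasserstein distance. We use three standard facts.

- **(F1)** If $\gamma$ is a nondegenerate Gaussian law with covariance at most $I$, then $\mathcal W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ for every law $\nu$ [13].
- **(F2)** $d_{TV}(N(x,I),N(x',I))\le\|x-x'\|/2$.
- **(F3)** $d_{TV}(N(x,(1-a)I_d),N(x,I_d))\le a\sqrt d/2$ for $0\le a\le1/4$.

The last two follow from Pinsker's inequality.

### 6.1. Proof for Property 1

**Step 1: An auxiliary run.** Let $Y\in\mathbb R^{m\times d}$ have independent standard normal entries, and let $\gamma$ be its law. Draw $s_0$ independently of $Y$. Suppose that the run has been defined up to time $t-1$. The mutual information between $Y$ and $s_{t-1}$ is at most the entropy of the state, so

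$$\mathrm E\,\mathrm{KL}\big(\mathrm{Law}(Y\mid s_{t-1})\,\|\,\gamma\big)\le M.$$

For each state $s$ of positive probability, take an optimal quadratic coupling of $\mathrm{Law}(Y\mid s_{t-1}=s)$ with $\gamma$. Use it to draw $Y_t$ given $(Y,s_{t-1})$. By construction and (F1),

$$Y_t\sim\gamma\ \text{ independently of }s_{t-1},\qquad \mathrm E\|Y-Y_t\|_F^2\le2M.\tag{1}$$

Choose a fresh uniform index $i_t$ and a fresh $\zeta_t\sim N(0,I_d)$. Feed the recursion

$$h_t=\big(\text{row }i_t\text{ of }Y_t+\zeta_t\big)/\sqrt2.$$

This defines the run for all $t$.

**Step 2: The parameter.** Let $c$ be a uniformly random permutation of $(a_1,\dots,a_m)/\sqrt m$, and let $\xi\sim N(0,I_d)$. Take them independent of each other and of the entire run. Define

$$v=Y^\top c+\xi,\qquad u=v/\sqrt{8m}.$$

Since $\|c\|=1$, we have $u\sim N(0,I/(4m))$. Since the entries of $c$ sum to zero,

$$\mathrm E\,cc^\top=\frac{I-\mathbf 1\mathbf 1^\top/m}{m-1}\preceq\frac2m I.\tag{2}$$

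Let $\gamma_{c,v}$ be the law of $Y$ given $(c,v)$. It is Gaussian with mean $cv^\top/2$. Its columns are independent, each with covariance $I-cc^\top/2$.

**Step 3: The inputs have nearly the clean law.** Fix $t$ and write $s=s_{t-1}$. Let $\nu_{s,c,v}$ be the law of $Y_t$ given $(s,c,v)$, and put $v'=Y_t^\top c+\xi$.

By (1), the triple $(Y_t,c,v')$ is independent of $s$ and has the same law as $(Y,c,v)$. Hence the law of $Y_t$ given $(s,c,v')$ is $\gamma_{c,v'}$. The chain rule gives

$$\mathrm E\,\mathrm{KL}(\nu_{s,c,v}\|\gamma_{c,v})\le \mathrm{KL}\big(\mathrm{Law}(s,c,Y_t,v)\,\|\,\mathrm{Law}(s,c,Y_t,v')\big).$$

Adjoining $Y$ to both tuples can only increase the right side. Given $(s,c,Y_t,Y)$, the vectors $v$ and $v'$ are Gaussian with identity covariance and means $Y^\top c$ and $Y_t^\top c$. As $c$ is independent of $(Y,Y_t)$, equations (1) and (2) give

$$\mathrm E\,\mathrm{KL}(\nu_{s,c,v}\|\gamma_{c,v})\le\tfrac12\,\mathrm E\|(Y-Y_t)^\top c\|^2\le\frac{2M}{m}.$$

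A second application of (F1) yields $\mathrm E\,\mathcal W_2^2(\nu_{s,c,v},\gamma_{c,v})\le4M/m$. Under the corresponding couplings, a uniformly chosen row moves by at most $4M/m^2$ in mean square. Its mean displacement is therefore at most $2\sqrt M/m$.

Now add $\zeta_t$, apply (F2), and divide by $\sqrt2$. The law of $h_t$ given $(s,c,v)$ is within expected total variation $\sqrt M/m$ of

$$\frac1m\sum_{i=1}^m N\big(\sqrt m\,c_iu,\ (1-c_i^2/4)I\big).$$

By (F3), replacing every covariance by $I$ costs at most $\sqrt d/(8m)$. The resulting mixture is $G_u$, whatever the permutation $c$. By convexity of total variation, the laws

$$Q_t(\cdot\mid s,u):=\mathrm{Law}(h_t\mid s_{t-1}=s,\,u)$$

satisfy (a) in the auxiliary run.

**Step 4: The actual run.** In the actual run, $u$ is drawn first and $h_t$ is drawn from $Q_t(\cdot\mid s_{t-1},u)$. The pair $(u,s_0)$ has the same law in both runs. If $(u,s_{t-1})$ does, then so does $(u,s_{t-1},h_t)$, by the definition of $Q_t$. Both runs then apply $K_t$ with fresh randomness. By induction, $(u,s_t)$ has the same law in both runs for every $t$. This proves (a), and it allows us to verify (b) and (c) in the auxiliary run.

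There, $Y$ and the output are jointly independent of $(c,\xi)$. Given $(Y,c,\hat u)$, the vector $u$ is Gaussian with covariance $I/(8m)$. A ball has the greatest Gaussian mass when centered at the mean, and $\Pr(\chi_d^2<d/2)\le e^{-d/16}$. This proves (b).

Finally, (2) and the bound $\mathrm E\|Y\|^2\le C(m+d)$ give

$$\mathrm E\|\hat\Gamma^\top u\|^2\le\frac1{8m}\Big(l+\frac2m\,\mathrm E\|Y\hat\Gamma\|_F^2\Big)\le\frac{Cl(m+d)}{m^2},$$

which is (c). ∎

### 6.2. Proof for Theorem 1

**Step 1: From input laws to an adversary.** Suppose that the clean law $G$ depends on a random parameter $u$, and that the inputs are drawn from laws $Q_t$. Put

$$r(u)=\frac1T\sum_t\mathrm E\big[d_{TV}(Q_t,G)\mid u\big].$$

Let $p(u)$ be the conditional probability that the inequality asserted in the theorem is violated. Suppose that $\mathrm Er\le10^{-4}\epsilon$, that $\mathrm Ep\le0.005$, and that $G$ lies in the required range with probability at least $1/2$. By Markov's inequality, some $u$ with $G$ in that range satisfies

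$$r(u)\le\epsilon/1000,\qquad p(u)\le0.05.\tag{3}$$

Fix this $u$. Given $x_t$, the adversary draws $h_t$ from a maximal coupling of $G$ and $Q_t$. This takes $Tr(u)$ replacements in expectation. The adversary stops if another replacement would exceed its budget, which happens with probability at most $0.001$. The asserted inequality then holds with probability at least $0.9$.

**Step 2: Choice of the factor.** Let $j=\lceil\sqrt{M+d}\rceil$ and $m=\lceil10^5j/\epsilon\rceil$. Take $m-j$ of the $a_i$ equal to $a=\sqrt{j/(m-j)}$, and the other $j$ equal to $-1/a$. Put $\mu=au$.

Then $d_{TV}(G_u,N(\mu,I))\le j/m$, so Property 1(a) gives $\mathrm Er\le3j/m\le10^{-4}\epsilon$. Property 1(b), applied to $\hat\mu/a$, shows that with probability at least $1-e^{-d/16}$,

$$\|\hat\mu-\mu\|^2\ge\frac{a^2d}{16m}\ge\frac{jd}{16m^2}\ge\frac{\epsilon^2d}{C\sqrt{M+d}}.$$

Also $\mathrm E\|\mu\|^2\le d/8$, so $\|\mu\|\le\sqrt d$ with probability at least $7/8$. Step 1 completes the proof. ∎

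### 6.3. Proof for Theorem 2

Put $m=\lfloor d/(6\theta)\rfloor$. The hypothesis makes $d/\theta$ large, so $m\ge d/(7\theta)$ and $m\ge2$. Draw $u\sim N(0,I/(4m))$. Then $\mathrm E\|u\|^2\in[1.5\theta,1.75\theta]$, and $\|u\|^2\in[\theta,2\theta]$ with probability at least $1/2$.

**Step 1: The trusted batch.** Write its observations as $b_ju+z_j$ for $1\le j\le n_0$, with independent $b_j\sim N(0,1)$ and $z_j\sim N(0,I)$. Introduce one auxiliary observation $b_0u+z_0$. Choose $b_0\in[0,2]$, as a function of the other $b_j$, so that

$$m'=m+\tfrac14\sum_{j=0}^{n_0}b_j^2$$

is an integer. Let $\mathcal F$ consist of all these coefficients and observations. The adversary can draw the parts it does not see from their conditional law.

Given $\mathcal F$, we have $u=u_0+u'$, where $u_0=\mathrm E[u\mid\mathcal F]$ and $u'\sim N(0,I/(4m'))$. Moreover,

$$\mathrm E\|u_0\|^2=d\,\mathrm E\Big[\frac1{4m}-\frac1{4m'}\Big]\le\frac{(n_0+4)d}{16m^2}.\tag{4}$$

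Conditionally on $\mathcal F$, the algorithm is an ordinary $M$-bit recursion. We apply Property 1 to it with $m'$ and $u'$.

**Step 2: A nearly Gaussian factor.** Let $\Phi$ be the normal distribution function. The empirical law of $m'$ standard normal numbers has expected $\mathcal W_1$ distance from $N(0,1)$ at most

$$\frac1{\sqrt{m'}}\int\sqrt{\Phi(1-\Phi)}\le \frac C{\sqrt{m'}}.$$

Standardizing the sample to mean zero and mean square one moves it by at most $C/\sqrt{m'}$ in expectation. Hence there are admissible $a_1,\dots,a_{m'}$ whose empirical law is within $C/\sqrt{m'}$ of $N(0,1)$.

The law $N(0,I+uu^\top)$ is the mixture of $N(bu,I)$ over $b\sim N(0,1)$. Therefore (F2) gives

$$d_{TV}\big(G_{u'},N(0,I+uu^\top)\big)\le\frac{C\|u'\|}{\sqrt{m'}}+\frac{\|u_0\|}2.$$

Together with (4) and Property 1(a), this yields

$$\mathrm Er\le \frac{C\sqrt{M+(n_0+1)d}}{m}\le10^{-4}\epsilon,$$

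provided the constant in the hypothesis is large enough.

**Step 3: The output.** By (4) and Property 1(c),

$$\mathrm E\|\hat\Gamma^\top u\|^2\le2\,\mathrm E\|u_0\|^2+\frac{Cl(m+d)}{m^2}\le C\theta\,\frac{(l+n_0)(1+\theta)}d.$$

Let $p(u)$ be the conditional probability that $\|\hat\Gamma^\top u\|^2$ exceeds $200$ times the last expression. Then $\mathrm Ep\le0.005$. Apply Step 1 of Section 6.2 and divide by $\|u\|^2\ge\theta$. ∎

### 6.4. Proof for Theorem 3

We use Nelson's inequality [16]. If $(x,h)$ are jointly Gaussian and their squared canonical correlations are at most $(p-1)/(q-1)$, where $1<p\le q$, then $\|\mathrm E[f(x)\mid h]\|_q\le\|f\|_p$.

Let $\lambda^2=1/(2L^2)$. Precede the given recursion by the channel

$$h=\lambda x+\sqrt{1-\lambda^2}\,\zeta,\qquad \zeta\sim N(0,I).$$

The result is again an $M$-bit recursion. Apply Section 6.2 to it with output $\hat\mu/\lambda$, or Section 6.3 with spike $\theta/\lambda^2\le1/2$. We obtain a Gaussian law $G$ with covariance at most $2I$, and input laws $Q_t$ satisfying (3).

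Let $G'$ and $Q_t'$ be their images under the channel. Then $G'$ is $N(\lambda\mu,I)$ or $N(0,I+\lambda^2uu^\top)$. On inputs drawn from $Q_t'$, the original recursion satisfies the asserted inequality for $G'$ with probability at least $0.95$. It remains to produce these inputs by blind replacement.

Fix a step and a state, and put $\beta=d_{TV}(Q_t,G)$. Write the common part of $Q_t$ and $G$ as $(1-f)G$, so that $0\le f\le1$ and $\mathrm E_Gf=\beta$. With $\bar f(h)=\mathrm E_G[f(x)\mid h]$, we have $Q_t'\ge(1-\bar f)G'$.

The squared canonical correlations are at most $2\lambda^2=L^{-2}$. Taking $p=1+1/L$ and $q=1+L$ gives

$$\|\bar f\|_q\le\beta^{1/p}\le e(\beta+e^{-L}).$$

Set $\pi=\min\{1,e^2(\beta+e^{-L})\}$. If $\pi<1$, then

$$\mathrm E_{G'}(\bar f-\pi)_+\le\|\bar f\|_q^q/\pi^{q-1}\le e^{-L}.$$

If $\pi=1$, the left side is zero. Thus $Q_t'$ is within total variation $e^{-L}$ of $(1-\pi)G'+\pi H$, where $H$ is the normalized positive part of $Q_t'-(1-\pi)G'$.

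A blind adversary produces this mixture by inserting a draw from $H$ with probability $\pi$. Its run can be coupled to agree with the run under $Q_t'$ except with probability $Te^{-L}=\epsilon/d$. Its expected fraction of insertions is at most

$$e^2(\epsilon/1000+e^{-L})+\epsilon/d\le0.02\,\epsilon.$$

After stopping at the budget, the asserted inequality still has probability at least $0.95-\epsilon/d-0.02\ge0.9$. ∎

### 6.5. Proof for Theorem 4

The Gaussian, random projection and sub-exponential tail bounds used here are standard [17]. For a large absolute constant $C_0$, set

$$k=\lfloor\sqrt M/L\rfloor,\qquad\kappa=\sqrt{k/d},\qquad B=\lceil C_0dL/k\rceil.$$

Take $R=\lceil2L\rceil$ for the mean and $R=1$ for the direction. Put $N=\lfloor T/(BR)\rfloor$ and $\alpha=20R\epsilon$. The hypotheses give

$$N\ge T/(2BR),\qquad N\ge kL/\alpha^2,\qquad\alpha\le60/(CL).$$

Call a block *light* if it contains at most $10\epsilon T/B$ replacements. At least 90% of the blocks are light, and each round of a light block contains at most $\alpha N$ replacements. Each round uses a number $\Lambda\ge1$, specified below, and sets $\tau=C_0\Lambda L$ and $\eta=\alpha/(k\tau)$.

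**Step 1: The projections.** We claim that there are $\Pi_1,\dots,\Pi_B$ with orthonormal rows such that, for every plane $E\subset\mathbb R^d$, at least 90% of the indices $j$ satisfy

$$\tfrac12\kappa\|x\|\le\|\Pi_jx\|\le2\kappa\|x\|\quad\text{for all }x\in E.\tag{5}$$

Choose the projections independently and uniformly. On a fixed plane, both singular values lie in $[3\kappa/4,5\kappa/4]$ except with probability $Ce^{-k/C}$. The probability of more than $B/10$ exceptions is therefore at most $e^{-kB/C}$. Orthonormal two-frames have a $\kappa/4$-net of size at most $(C/\kappa)^{2d}$. For large $C_0$, a union bound over this net proves the claim. We fix these projections as part of the transition rules.

**Step 2: One round.** Condition on the past. Suppose that the clean values $z_1,\dots,z_N$ are Gaussian with mean $\nu$ and second moment $\Omega$, where $\|\Omega\|\le\Lambda$. We show that, outside an event of probability $e^{-2L}$, the following holds whenever at most $\alpha N$ of them are replaced. Every unreplaced value is accepted, the sums over unreplaced values satisfy

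$$\Big\|\frac1N\sum z_tz_t^\top-\Omega\Big\|\le C\alpha\tau,\qquad\Big\|\frac1N\sum z_t-\nu\Big\|\le C\alpha\sqrt\tau,\tag{6}$$

and at the end of the round

$$\|A\|/N\le\operatorname{tr}(\bar W\Omega)+C\alpha\tau.\tag{7}$$

The matrix $W_t$ is determined before $z_t$ is drawn. Conditionally on the past, $z_t^\top W_tz_t$ and $\|z_t\|^2/k$ have sub-exponential norm $O(\Lambda)$. Thus all clean values pass the test, except with probability $e^{-3L}$. Bernstein's inequality for martingales gives, with the same exceptional probability,

$$\sum_{t=1}^Nz_t^\top W_tz_t\le N\operatorname{tr}(\bar W\Omega)+\alpha N\tau.\tag{8}$$

The full clean sample satisfies (6), because $N\ge kL/\alpha^2$. There are at most $e^{\alpha NL}$ index sets $J$ of size at most $\alpha N$. The tail bound for the norm of a Gaussian matrix, with a union bound, gives

$$\Big\|\sum_{t\in J}z_tz_t^\top\Big\|\le C\alpha N\tau$$

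for all of them. Cauchy–Schwarz then gives $\|\sum_{t\in J}z_t\|\le C\alpha N\sqrt\tau$. Removing the replaced indices proves (6).

An accepted $z$ has $\eta\|z\|^2\le\alpha\le1$, so $e^{\eta zz^\top}\preceq I+(1+\alpha)\eta zz^\top$. By the Golden–Thompson inequality, accepting it increases $\log\operatorname{tr}e^{\eta A}$ by at most $(1+\alpha)\eta\,z^\top Wz$. Hence

$$\|A\|\le\frac{\log k}{\eta}+(1+\alpha)\sum_{\text{accepted}}z^\top Wz.$$

The first term is at most $\alpha N\tau$. Accepted outliers contribute at most $\alpha N\tau$ to the sum, and (8) bounds the rest. This proves (7).

We discard the exceptional events of all rounds. Their total probability is at most $Te^{-2L}<0.1$.

**Step 3: The mean.** Consider a round of a light block. Suppose that $\nu=\Pi_j\mu-\hat\mu_j$ has norm at most $\Delta$, and use $\Lambda=1+\Delta^2$. Here $\Omega=I+\nu\nu^\top$.

By (6) and (7), the sum of $zz^\top/N$ over accepted outliers has norm at most $\Delta^2+C\alpha\tau$. There are at most $\alpha N$ such outliers. Cauchy–Schwarz and (6) give

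$$\|y-\nu\|\le\sqrt\alpha\,\Delta+C\alpha\sqrt\tau\le\Delta/2+C\alpha\sqrt L.$$

The algorithm starts each block with $\Delta=d$ and uses the right side as the next value of $\Delta$. After $R$ rounds, every light block satisfies

$$\|\hat\mu_j-\Pi_j\mu\|\le\Delta_*,\qquad \Delta_*=C\epsilon L^{3/2}.$$

Output any $\hat\mu$ such that $\|\hat\mu_j-\Pi_j\hat\mu\|\le\Delta_*$ for at least 90% of the blocks. The true mean is one such vector. Some block satisfies both distance bounds and also (5) for a plane containing $\hat\mu-\mu$. Therefore $\|\hat\mu-\mu\|\le4\Delta_*/\kappa$, which proves (a).

**Step 4: The direction.** Use $\Lambda=1+8\kappa^2\theta$. At least 80% of the blocks are light and satisfy (5) for a fixed plane containing $u$. In such a block, $\Omega=I+ww^\top$, where $w=\Pi_ju$ and $\kappa^2\theta/4\le\|w\|^2\le8\kappa^2\theta$. Equations (6) and (7) imply

$$w^\top\bar Ww\ge\|w\|^2-C\alpha\tau.$$

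The matrix $\bar W$ is positive semidefinite with trace one, so its second eigenvalue is at most $1/2$. Thus $w^\top\bar Ww\le\|w\|^2\big(1-\tfrac12\sin^2\angle(\hat w_j,w)\big)$, and

$$\sin^2\angle(\hat w_j,w)\le\delta^2,\qquad\delta^2=C\epsilon L\Big(1+\frac d{k\theta}\Big).$$

Output any unit vector $\hat\gamma$ such that $\Pi_j\hat\gamma$ is within $2\kappa\delta$ of the line through $\hat w_j$ for at least 80% of the blocks. The vector $\bar u=u/\|u\|$ qualifies.

Some block satisfies this condition for both $\hat\gamma$ and $\bar u$, and also (5) for a plane containing them. Their projections have norm at most $2\kappa$ and lie within $2\kappa\delta$ of one line. They therefore span a parallelogram of area at most $8\kappa^2\delta$. By (5), this area is at least $\tfrac14\kappa^2\sin\angle(\hat\gamma,u)$. Hence $\sin\angle(\hat\gamma,u)\le32\delta$, which proves (b).

**Step 5: Memory.** Round $z$ to a grid of mesh $e^{-20L}$ before the acceptance test, and keep $A$ exactly. Round the other stored numbers to the same grid. The resulting errors in the estimates above are less than $e^{-5L}$ and are absorbed by the terms containing $\alpha\ge e^{-L}$.

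Each stored number takes $O(L)$ bits. The state consists of $O(k^2)$ working numbers and $Bk$ retained numbers. Its size is $O(M/L+dL^2)$, which is at most $M$ under the hypotheses. ∎
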